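\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\innp}[1]{\langle#1\rangle}
\allowdisplaybreaks

\begin{document}
\title[Brownian approximation for fBm-OU estimators]{Exact Rates of Brownian Approximation for the Parameter Estimation of Fractional Ornstein-Uhlenbeck Processes with $H\in(0,\frac34)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

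\begin{abstract}
Let $\hat\theta_t$ be the least squares estimator of the drift $\theta>0$ of a fractional Ornstein-Uhlenbeck process with Hurst parameter $H\in(0,\frac34)$. We determine how closely the whole error process $t(\hat\theta_t-\theta)$, $1\le t\le T$, can be coupled with a Brownian motion, almost surely as $T\to\infty$. The best error has the Koml\'os-Major-Tusn\'ady order $\log T$ for $H\le\frac12$, and the order $(\log T)^{(2-2H)/(3-4H)}$ for $\frac12<H\le\frac58$. For $\frac58<H<\frac34$, a positive nondecreasing rate $r(T)$ is attainable if and only if $\int_1^\infty r(T)^{-(14-16H)/(8H-5)}\dif T<\infty$. The same holds for the moment estimator. For $H\le\frac58$ we deduce a Berry-Ess\'een bound for the maximal error over $[\varepsilon T,T]$. The results come from a theorem on integrated squares of stationary Gaussian processes whose covariance satisfies power bounds. Its proof combines a Stein kernel, a triangular splitting in the Haar basis and an entropy argument.
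\end{abstract}
\maketitle

\section{Introduction}\label{intro}
Consider the fractional Ornstein-Uhlenbeck process
\begin{equation}\label{fOU}
\dif X_t=-\theta X_t\dif t+\dif B^H_t,\qquad X_0=0,
\end{equation}
where $\theta>0$ is unknown and $B^H$ is a fractional Brownian motion with known Hurst parameter $H$. Besides the maximum likelihood estimator (Kleptsyna and Le Breton 2002), two standard estimators of $\theta$ are the least squares estimator and the moment estimator of Hu and Nualart 2010:
\begin{equation}\label{est}
\hat\theta_t=\theta-\frac{\int_0^tX_s\dif B^H_s}{\int_0^tX_s^2\dif s},\qquad
\tilde\theta_t=\Big(\frac1{H\Gamma(2H)t}\int_0^tX_s^2\dif s\Big)^{-\frac1{2H}}.
\end{equation}
The stochastic integral is a divergence integral, in the extended sense when necessary. For $H\ne\frac12$ its evaluation requires $\theta$, whereas $\tilde\theta_t$ is a function of the observed path. For $H<\frac34$ both estimators are asymptotically normal at rate $\sqrt t$ (Hu and Nualart 2010; Hu, Nualart, and Zhou 2019). We write $v^2$ for the limiting variance of $\sqrt t(\hat\theta_t-\theta)$, which is $\theta\sigma_H^2$ in the notation of those papers.

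The accuracy of the normal approximation at one time $T$ has been studied in detail. For $H\in[\frac12,\frac34]$, Chen, Kuang, and Li 2020 proved a Berry-Ess\'een bound whose exponent changes at $H=\frac58$. For $H<\frac12$, Chen and Li 2021 obtained the bound $T^{-((1-2H)\wedge\frac12)}$ and conjectured $T^{-1/2}$, which was then proved by Chen and Gu 2023. Recent bounds for related estimators are in Es-Sebaiy and Chen 2026 and Douissi 2026.

An estimate is usually recomputed as data arrive, and a bound at one time does not describe the resulting path. The corresponding question for the path is how small
\[
\cD_T(W)=\sup_{1\le t\le T}\big|t(\hat\theta_t-\theta)-vW_t\big|
\]
can be made by the choice of a Brownian motion $W$. Throughout, Brownian motions are standard and may be defined on an extension of the probability space. For sums of i.i.d.\ variables with an exponential moment, Koml\'os, Major, and Tusn\'ady 1975, 1976 (KMT) achieved the error $O(\log T)$. We answer the question for \eqref{fOU} in the whole range $H<\frac34$.

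\begin{thm}\label{main}
Let $\theta>0$ and $H\in(0,\frac34)$.
\begin{enumerate}
\item[(i)] Let $H\le\frac58$. Put $\gamma=1$ if $H\le\frac12$, and $\gamma=\frac{2-2H}{3-4H}$ otherwise. There are constants $0<c<C<\infty$, depending on $\theta$ and $H$, such that some Brownian motion $W$ satisfies
\[
\limsup_{T\to\infty}\frac{\cD_T(W)}{(\log T)^\gamma}\le C\quad\text{a.s.},
\]
while every Brownian motion $W$ satisfies
\[
\liminf_{T\to\infty}\frac{\cD_T(W)}{(\log T)^\gamma}\ge c\quad\text{a.s.}
\]
\item[(ii)] Let $\frac58<H<\frac34$, put $\nu=\frac{8H-5}{14-16H}$, and let $r:[1,\infty)\to(0,\infty)$ be nondecreasing. If
\begin{equation}\label{test}
\int_1^\infty r(T)^{-1/\nu}\dif T<\infty,
\end{equation}
then some Brownian motion $W$ satisfies $\cD_T(W)=O(r(T))$ a.s. If the integral diverges, then every Brownian motion $W$ satisfies $\limsup_{T\to\infty}\cD_T(W)/r(T)=\infty$ a.s.
\end{enumerate}
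The same statements hold with $2Ht(\tilde\theta_t-\theta)$ in place of $t(\hat\theta_t-\theta)$.
\end{thm}

Thus the KMT rate holds exactly when $H\le\frac12$. As $H$ increases from $\frac12$ to $\frac58$, the power of the logarithm increases from $1$ to $\frac32$. Beyond $\frac58$, the rate $T^\nu(\log T)^\lambda$ is attainable if and only if $\lambda>\nu$. Condition \eqref{test} has the form that one meets for i.i.d.\ summands with tail index $1/\nu$, although $X_t^2$ has exponential moments.

The coupling in (i) also gives a Berry-Ess\'een bound for confidence statements made at many times at once.

\begin{corollary}\label{BE}
Let $H\le\frac58$ and $0<\varepsilon<1$. For all large $T$,
\[
\sup_{z\in\R}\Big|P\Big(\sup_{\varepsilon T\le t\le T}\frac{\sqrt t\,|\hat\theta_t-\theta|}{v}\le z\Big)-P\Big(\sup_{\varepsilon\le u\le1}\frac{|W_u|}{\sqrt u}\le z\Big)\Big|\le C_{\theta,H,\varepsilon}\frac{(\log T)^\gamma}{\sqrt T}.
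\]
The same holds for $\tilde\theta_t$, with $v/(2H)$ in place of $v$.
\end{corollary}

Theorem~\ref{main} is a consequence of a general result. Let $(Y_t)_{t\in\R}$ be a measurable centered Gaussian process whose covariance satisfies $\rho(s+1,t+1)=\rho(s,t)$. Assume that, for some $\alpha\in(\frac12,1)\cup(1,\infty)$,
\begin{align}
|\rho(s,t)|&\le C\bar\rho(s-t),\quad\text{where }\bar\rho(u)=(1+|u|)^{-\alpha},\label{upper}\\
\rho(s,t)&\ge c|s-t|^{-\alpha}\quad\text{for large }|s-t|,\ \text{if }\alpha<1.\label{lower}
\end{align}
Put $\alpha_0=\min(\alpha,1)$, $\delta=2\alpha_0-1$ and
\[
S_t=\int_0^t(Y_s^2-\E Y_s^2)\dif s,\qquad\sigma^2=2\int_0^1\!\!\int_\R\rho(s,t)^2\dif t\,\dif s,\qquad\cE_T(W)=\sup_{0\le t\le T}|S_t-\sigma W_t|.
\]

\begin{thm}\label{general}
Let $Y$ be as above, with $\sigma>0$.
\begin{enumerate}
\item[(i)] Let $\alpha\ge\frac34$ and $\gamma=\frac{1+\delta}{2\delta}$. There are constants $c,C>0$ and a Brownian motion $W$ such that
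\begin{equation}\label{KMT}
P\big(\cE_T(W)>C(\log T+x)^\gamma\big)\le T^{-1}e^{-x}\qquad\text{for all }T\ge8,\ x\ge0.
\end{equation}
Every Brownian motion $W$ satisfies $\liminf_{T\to\infty}\cE_T(W)/(\log T)^\gamma\ge c$ a.s.
\item[(ii)] Let $\alpha<\frac34$ and $\nu=\frac{1-2\delta}{2+4\delta}$. Then both assertions of Theorem~\ref{main}(ii) hold with this $\nu$ and with $\cE_T$ in place of $\cD_T$.
\end{enumerate}
Condition \eqref{lower} is needed only for the lower bounds.
\end{thm}

Taking $Y_t=\xi_{\lfloor t\rfloor}$ covers stationary Gaussian sequences $\xi$ with the same covariance bounds. Examples are the unit increments of $B^H$ and the stationary solution of the equation in \eqref{fOU} sampled at a fixed step, for $H<\frac34$. In (ii) the almost sure rate is better than any rate in $L^2$. Indeed, \eqref{deficit} below gives $\norm{S_T-\sigma W_T}_2\ge cT^{1/2-\delta}$ for large integers $T$ and every $W$, and $\frac12-\delta>\nu$.

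The closest earlier work concerns strong approximation under weak dependence. Merlev\`ede and Rio 2015 obtained the error $O(\log T)$ for bounded additive functionals of geometrically ergodic Markov chains. Berkes, Liu, and Wu 2014 obtained errors $o(T^{1/p})$ for functions of i.i.d.\ innovations. For recent work in this direction, see Bonnerjee and Karmakar 2026, Ge and Liu 2026, and the preprint arXiv:2612.25775. For $H\ne\frac12$ the process \eqref{fOU} is not Markov. The influence on $X^2$ of an innovation at lag $t$ is of order $t^{H-3/2}$, which is not even summable for $H>\frac12$. To our knowledge, none of the optimal rates in Theorem~\ref{main} has appeared in the literature for $H\ne\frac12$.

Several ideas in the proof come from earlier work. The dyadic decomposition is that of KMT, and Chatterjee 2012 introduced Stein kernels into strong approximation. Proposition~\ref{drift} adapts the Gaussian interpolation by which Ledoux, Nourdin, and Peccati 2015 bound transport distances and entropy through a Stein kernel. The lower bound in (i) follows the large increment argument of B\'artfai 1966 and Erd\H os and R\'enyi 1970, and (ii) is in the spirit of the dichotomy of Kakutani 1948.

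Two further observations give the exact rates. First, only the symmetric part of the Stein kernel enters the interpolation. We may therefore make its deviation from $\sigma^2I$ block triangular in the Haar basis, so that errors at small scales do not accumulate at large scales. Second, in case (ii) the largest errors have finite total entropy, and can be removed by a coupling that is exact after a random time.

Section~\ref{prelim} sets up these tools and Section~\ref{proofs} contains the proofs. The positive constants $c,C$ may change at each occurrence. Unless otherwise indicated they depend only on the law of the process and on $r$. We write $a\lesssim b$ for $a\le Cb$, $\norm{\cdot}_p$ for the norm of $L^p(\Omega)$, and $\norm{\cdot}$, $\innp{\cdot,\cdot}$ for the norm and inner product of $L^2(\R)$.

\section{Preliminary}\label{prelim}
Let $Y$ be as in Theorem~\ref{general}. Fix $N=2^J$; no constant will depend on $N$. Let $\Sigma$ be the operator on $L^2[0,N]$ with kernel $\rho$. For a bounded kernel $k$ on $[0,N]^2$ put
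\begin{align*}
\cQ(k)&=\iint k(s,t)\big(Y_sY_t-\rho(s,t)\big)\dif s\,\dif t,\\
[k]&=\sup\Big\{\Big|\iint k(s,t)\varphi(s)\varphi(t)\dif s\,\dif t\Big|:\ \varphi=\Sigma^{1/2}u,\ \norm u\le1\Big\}.
\end{align*}
Diagonalization gives $\cQ(k)=\sum_i\lambda_i(\xi_i^2-1)$, with independent standard Gaussian $\xi_i$ and $\max_i|\lambda_i|=[k]$. Bernstein's inequality and Wick's formula give, for $p\ge2$,
\begin{align}
\norm{\cQ(k)}_p&\lesssim\sqrt p\,\norm{\cQ(k)}_2+p[k]\lesssim p\norm{\cQ(k)}_2,\label{bern}\\
\norm{\cQ(k)}_2^2&=\int k(s,t)k(s',t')\big(\rho(s,s')\rho(t,t')+\rho(s,t')\rho(t,s')\big)\dif s\,\dif t\,\dif s'\dif t'.\label{wick}
\end{align}

For an interval $K$ of length $L\ge1$ we have
\begin{equation}\label{basic}
\sup_s\int_K\bar\rho(s-t)\dif t\lesssim L^{1-\alpha_0},\qquad\int_K\int_{\R\setminus K}\bar\rho(s-t)^2\dif t\,\dif s\lesssim L^{1-\delta}.
\end{equation}
Suppose that $K$ has integer endpoints, and write $S(K)$ for the increment of $S$ over $K$. By periodicity,
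\begin{equation}\label{deficit}
\sigma^2L-\Var S(K)=2\int_K\int_{\R\setminus K}\rho(s,t)^2\dif t\,\dif s.
\end{equation}
If $\alpha<1$ and $L$ is large, the right side is at least $cL^{1-\delta}$ by \eqref{lower}. Also $S(K)=\sum_i\lambda_i(\xi_i^2-1)$, where now $\lambda_1\ge\lambda_2\ge\dots\ge0$ are the eigenvalues of the kernel $\rho$ on $L^2(K)$. Since $2\sum_i\lambda_i^2\le\sigma^2L$ and $\lambda_1\lesssim L^{1-\alpha_0}$,
\begin{equation}\label{incr}
\norm{S(K)}_p\lesssim\sqrt{pL}+pL^{(1-\delta)/2}.
\end{equation}
Finally, $\norm{Y_t^2}_p\lesssim p$. Hence for every Brownian motion $W$, all integers $n\ge0$ and all $p\ge2$,
\begin{equation}\label{unit}
\Big\Vert\sup_{n\le t\le n+1}\big(|S_t-S_n|+\sigma|W_t-W_n|\big)\Big\Vert_p\lesssim p.
\end{equation}

Besides standard Gaussian inequalities, we use the following three results. Relative entropy is denoted by $\mathrm{Ent}$.

\begin{thm}\label{cited}
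\begin{enumerate}
\item[(a)] \textup{(Trevisan 2016, Theorem 2.5.)} Let $(m_s)_{0\le s\le1}$ be a weakly continuous family of probability measures on $\R^N$. Let $a$ be a Borel vector field with $\int_0^1\int|a_s|\dif m_s\dif s<\infty$, and suppose that $\partial_sm=\frac{\sigma^2}2\Delta m-\operatorname{div}(am)$ in the sense of distributions. Then $\dif U_s=a_s(U_s)\dif s+\sigma\dif\beta_s$, with $\beta$ a Brownian motion, has a weak solution in which $U_s$ has law $m_s$ for every $s$.
\item[(b)] \textup{(F\"ollmer's bound; see Lehec 2013.)} If $\beta$ is a Brownian motion in $\R^N$ for some filtration and $u$ is progressively measurable, then
\[
\mathrm{Ent}\Big(\mathrm{Law}\Big(\sigma\beta_1+\int_0^1u_s\dif s\Big)\,\Big|\,\mathcal N(0,\sigma^2I)\Big)\le\frac1{2\sigma^2}\E\int_0^1|u_s|^2\dif s.
\]
\item[(c)] \textup{(Goldstein 1979.)} If two laws on $\R^{\mathbb N}$ agree on the tail $\sigma$-field, they have a coupling in which the two sequences a.s.\ coincide from some index on.
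\end{enumerate}
\end{thm}

Let $V\subset L^2[0,N]$ be the space of functions that are constant on each $[n-1,n)$. We identify it with the Euclidean space $\R^N$. Let $F\in V$ have coordinates $F_n=S_n-S_{n-1}$, so that $S_x=\innp{F,\one_{[0,x)}}$ for integers $0\le x\le N$. Define a symmetric random operator $\Gamma$ on $V$ by
\[
\innp{g,\Gamma g'}=2\iint g(s)g'(t)\rho(s,t)Y_sY_t\,\dif s\,\dif t,
\]
and put $A=\Gamma-\sigma^2I$. The coordinates of $F$ lie in the second Wiener chaos, and $2\Gamma$ is their Malliavin matrix. Gaussian integration by parts (Nourdin and Peccati 2012, Chapter 2) shows that $\Gamma$ is a Stein kernel:
\begin{equation}\label{stein}
\E[F_if(F)]=\sum_j\E[\Gamma_{ij}\partial_jf(F)],\qquad f\in C_c^\infty(V).
\end{equation}

\begin{prop}\label{drift}
Let $M$ be a random operator on $V$ with finite moments of all orders, such that $M+M^*=A$. On some filtered probability space there are a $V$-valued Brownian motion $\beta$ and a progressively measurable process $b$ such that $\sigma\beta_1+\int_0^1b_s\dif s$ has the law of $F$, and
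\begin{equation}\label{driftbound}
\norm{\innp{b_s,g}}_p\le\frac{2\sqrt p}{\sigma\sqrt{1-s}}\,\big\Vert\,\norm{M^*g}\,\big\Vert_p\qquad(g\in V,\ p\ge2,\ 0<s<1).
\end{equation}
\end{prop}

\begin{proof}
Let $Z$ be a standard Gaussian vector in $V$, independent of $(F,\Gamma,M)$, and put $\eta_s=sF+\sigma\sqrt{s(1-s)}\,Z$. For $f\in C_c^\infty(V)$ and $0<s<1$, identity \eqref{stein} and integration by parts in $Z$ give
\begin{align*}
\frac{\dif}{\dif s}\E f(\eta_s)&=s\,\E\operatorname{tr}\big(\Gamma\nabla^2f(\eta_s)\big)+\frac{\sigma^2}2(1-2s)\E\Delta f(\eta_s)\\
&=\frac{\sigma^2}2\E\Delta f(\eta_s)+s\,\E\operatorname{tr}\big(A\nabla^2f(\eta_s)\big).
\end{align*}
The Hessian is symmetric, so $\operatorname{tr}(A\nabla^2f)=2\operatorname{tr}(M\nabla^2f)$. Another integration by parts in $Z$ gives
\[
\E\innp{MZ,\nabla f(\eta_s)}=\sigma\sqrt{s(1-s)}\,\E\operatorname{tr}\big(M\nabla^2f(\eta_s)\big).
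\]
Hence the laws of $\eta_s$ solve the equation of Theorem~\ref{cited}(a) with the integrable vector field
\[
a_s(y)=\frac2\sigma\sqrt{\frac s{1-s}}\ \E[MZ\mid\eta_s=y].
\]
Let $U$ be the resulting weak solution and put $b_s=a_s(U_s)$. Then $U_0=0$, and $U_1$ has the law of $F$. Given $M$, the variable $\innp{MZ,g}$ is centered Gaussian with standard deviation $\norm{M^*g}$. Since $U_s$ has the law of $\eta_s$, the conditional Jensen inequality gives \eqref{driftbound}.
\end{proof}

We now choose $M$. A dyadic interval of level $j\ge0$ has the form $[n2^j,(n+1)2^j)$. For $0\le j\le J$, let $P_j$ be the orthogonal projection of $V$ onto the functions that are constant on dyadic intervals of level $j$, and let $P_{J+1}=0$. Put
\begin{equation}\label{defM}
\Delta_j=P_j-P_{j+1},\qquad\bar P_j=\tfrac12(P_j+P_{j+1}),\qquad M=\sum_{j=0}^J\Delta_jA\bar P_j.
\end{equation}
Since $\Delta_jA\bar P_j+\bar P_jA\Delta_j=P_jAP_j-P_{j+1}AP_{j+1}$, summation gives $M+M^*=A$. The main task will be to estimate $M^*g=\sum_j\bar P_jA\Delta_jg$.

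It remains to relate the estimators to $S$. For the model \eqref{fOU}, extend $B^H$ to $\R$ and take the stationary process
\[
Y_t=\int_{-\infty}^te^{-\theta(t-s)}\dif B_s^H,\qquad\text{so that }X_t=Y_t-e^{-\theta t}Y_0.
\]
Its variance is $\mu=H\Gamma(2H)\theta^{-2H}$. For $H\ne\frac12$, its covariance at lag $t$ is asymptotic to $H(2H-1)\theta^{-2}t^{2H-2}$ (Cheridito, Kawaguchi, and Maejima 2003, Theorem 2.3). For $H=\frac12$ it decays exponentially. Thus \eqref{upper} and \eqref{lower} hold with $\alpha=2-2H$, or with $\alpha=2$ when $H=\frac12$, and
\begin{equation}\label{deltaH}
\delta=\min(1,3-4H).
\end{equation}

As in Hu, Nualart, and Zhou 2019 and Chen and Li 2021, the divergence $\int_0^tX_s\dif B_s^H$ is the double Wiener-It\^o integral of $\frac12e^{-\theta|u-u'|}\one_{[0,t]^2}$. With $e_s(u)=e^{-\theta(s-u)}\one_{[0,s]}(u)$, this kernel equals $\theta\int_0^te_s^{\otimes2}\dif s+\frac12e_t^{\otimes2}$. Therefore
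\[
\int_0^tX_s\dif B_s^H=\theta\int_0^t(X_s^2-\E X_s^2)\dif s+\tfrac12(X_t^2-\E X_t^2),
\]
and we always use this continuous version. Put $\zeta=1+\sup_{s\ge0}e^{-\theta s/2}Y_s^2$. Since $|X_s^2-Y_s^2|\le e^{-\theta s}(2Y_0^2+Y_s^2)$,
\[
\int_0^tX_s^2\dif s=\mu t+S_t+R_t,\qquad\int_0^tX_s\dif B_s^H=\theta S_t+\tfrac12Y_t^2+R_t',\qquad|R_t|+|R_t'|\lesssim\zeta.
\]
Inserting this into \eqref{est}, we find that whenever $|S_t|+|R_t|\le\mu t/2$,
\begin{equation}\label{linear}
\Big|t(\hat\theta_t-\theta)+\frac{\theta S_t+\frac12Y_t^2}\mu\Big|+\Big|2Ht(\tilde\theta_t-\theta)+\frac{\theta S_t}\mu\Big|\lesssim\zeta+\frac{(|S_t|+\zeta+Y_t^2)^2}t.
\end{equation}
By stationarity and Fernique's theorem, for $T\ge1$ and $x\ge0$,
\begin{equation}\label{fernique}
P(\zeta>x)\lesssim e^{-cx},\qquad P\Big(\sup_{0\le t\le T}Y_t^2>x\Big)\lesssim Te^{-cx}.
\end{equation}

\section{Proof of Theorems \ref{main} and \ref{general}}\label{proofs}
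In the five lemmas of this section, $Y$ is as in Theorem~\ref{general}. Note that $\alpha\ge\frac34$ is equivalent to $\delta\ge\frac12$. Write $L_j=2^j$, and for $\Lambda\ge1$ put
\[
\omega(\Lambda)=\Big(\sum_{j\ge0:\,L_j\le\Lambda}L_j^{1-2\delta}\Big)^{1/2}.
\]
This is of order $1$, $\sqrt{\log(2\Lambda)}$ or $\Lambda^{1/2-\delta}$ according as $\delta>\frac12$, $\delta=\frac12$ or $\delta<\frac12$.

\begin{lem}\label{key}
Let $p\ge2$, $x\in[0,N)$ and $1\le\ell\le\Lambda$. Let $\cJ\subset\{0,\dots,J\}$ have at most $3p$ elements, all satisfying $\ell\le L_j\le\Lambda$. For $j\in\cJ$, let $\chi_j\in P_jV$ satisfy $|\chi_j|\le\one_{[x-2L_j,x+2L_j]}$. Then
\[
\Big\Vert\,\big\Vert\sum_{j\in\cJ}\bar P_jA\chi_j\big\Vert\,\Big\Vert_p\lesssim\mathcal B,\qquad\text{where }\ \mathcal B=\begin{cases}\sqrt p\,\omega(\Lambda)+p\,\ell^{1/2-\delta},&\delta\ge\frac12,\\ p\,\omega(\Lambda),&\delta<\frac12.\end{cases}
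\]
\end{lem}

\begin{proof}
Step 1. Reduction to a fixed offset. Let $K_{j,0}$ be the dyadic interval of level $j$ containing $x$. For $n\in\mathbb Z$ put $K_{j,n}=K_{j,0}+nL_j$ and $e_{j,n}=L_j^{-1/2}\one_{K_{j,n}\cap[0,N)}$. Then
\[
\bar P_jA\chi_j=\sum_ny_{j,n}e_{j,n},\qquad y_{j,n}=\innp{\bar P_je_{j,n},A\chi_j}.
\]
With $I_{j,n}=[x+(n-2)L_j,x+(n+2)L_j]$ we have
\begin{equation}\label{supports}
|\bar P_je_{j,n}|\le L_j^{-1/2}\one_{I_{j,n}},\qquad|\chi_j|\le\one_{I_{j,0}}.
\end{equation}
Let $y_n=(y_{j,n})_{j\in\cJ}$, with Euclidean norm $|y_n|$.

For fixed $n$ we have $\innp{e_{j,n},e_{i,n}}\le2^{-|i-j|/2}$, so Schur's test gives $\norm{\sum_jy_{j,n}e_{j,n}}\lesssim|y_n|$. If $m\ge3$ and $2^m\le|n|<2^{m+1}$, the points of $K_{j,n}$ are at distance between $(2^m-1)L_j$ and $2^{m+1}L_j$ from $x$. For fixed $m$, a point therefore lies in at most two of these intervals. Consequently
\[
\Big\Vert\sum_j\bar P_jA\chi_j\Big\Vert\lesssim\sum_{|n|<8}|y_n|+\sum_{m\ge3}\Big(\sum_{2^m\le|n|<2^{m+1}}|y_n|^2\Big)^{1/2}.
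\]
Since $\alpha_0>\frac12$, Minkowski's inequality reduces the lemma to
\begin{equation}\label{offset}
\big\Vert\,|y_n|\,\big\Vert_p\lesssim(1+|n|)^{-\alpha_0}\mathcal B.
\end{equation}

Step 2. The mean. For dyadic intervals $K$ and $K'=K+nL_j$ of level $j$,
\[
|\E\innp{\one_K,A\one_{K'}}|=\Big|2\int_K\int_{K'}\rho^2-\sigma^2|K\cap K'|\Big|\lesssim L_j^{1-\delta}(1+|n|)^{-2\alpha_0}.
\]
This follows from \eqref{basic} and \eqref{deficit} if $|n|\le1$, and from \eqref{upper} otherwise. By \eqref{supports}, $|\E y_{j,n}|\lesssim L_j^{1/2-\delta}(1+|n|)^{-2\alpha_0}$. Hence $|\E y_n|\lesssim(1+|n|)^{-\alpha_0}\omega(\Lambda)$.

Step 3. Reduction to one quadratic form. The unit sphere of $\R^{\cJ}$ has a $\frac12$-net with at most $5^{3p}$ points. Therefore
\[
\big\Vert\,|y_n-\E y_n|\,\big\Vert_p\le2\cdot5^3\sup_{|\lambda|=1}\Big\Vert\sum_j\lambda_j(y_{j,n}-\E y_{j,n})\Big\Vert_p.
\]
The last sum equals $2\cQ(k)$, where $k(s,t)=\rho(s,t)\sum_j\lambda_j(\bar P_je_{j,n})(s)\chi_j(t)$. By \eqref{bern}, it remains to show, uniformly in the unit vector $\lambda$, that
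\begin{align}
\norm{\cQ(k)}_2&\lesssim(1+|n|)^{-\alpha_0}\omega(\Lambda),\label{HS}\\
[k]&\lesssim(1+|n|)^{-\alpha_0}\ell^{1/2-\delta}\qquad\text{if }\delta\ge\tfrac12.\label{op}
\end{align}
In the next two steps $\varphi=\Sigma^{1/2}u$ with $\norm u\le1$, extended by zero outside $[0,N]$.

Step 4. The offsets $|n|<8$. Put $w=\sum_j|\lambda_j|L_j^{-1/2}\one_{[x-10L_j,x+10L_j]}$. Then $\norm w\lesssim1$ by Schur's test, $\norm w_{L^\infty}\lesssim\ell^{-1/2}$, and
\[
|k(s,t)|\lesssim\bar\rho(s-t)\sqrt{w(s)w(t)}.
\]
Let $\bar\rho_\Lambda=\bar\rho\one_{[-20\Lambda,20\Lambda]}$. By \eqref{wick} and the inequality $\prod_{i=1}^4\sqrt{w(s_i)}\le\frac14\sum_iw(s_i)^2$, we have, with $s_5=s_1$,
\[
\norm{\cQ(k)}_2^2\lesssim\int_{\R^4}\prod_{i=1}^4\sqrt{w(s_i)}\,\bar\rho_\Lambda(s_i-s_{i+1})\,\dif s_1\cdots\dif s_4\le\norm w^2\norm{\bar\rho_\Lambda*\bar\rho_\Lambda}^2.
\]
If $\alpha>1$, the last norm is bounded by Young's inequality. If $\alpha<1$, the convolution is supported in $[-40\Lambda,40\Lambda]$ and is at most $C(1+|t|)^{-\delta}$. In both cases \eqref{HS} follows.

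If $\alpha>1$, then $\norm\varphi\lesssim1$ and $[k]\lesssim\norm w_{L^\infty}\lesssim\ell^{-1/2}$, which is \eqref{op}. Let $\frac34\le\alpha<1$. The Hardy-Littlewood-Sobolev inequality states that
\[
\iint|f(s)||f(t)||s-t|^{-\alpha}\dif s\,\dif t\lesssim\norm f_{L^{2/(2-\alpha)}}^2.
\]
It gives $\norm{\Sigma^{1/2}f}\lesssim\norm f_{L^{2/(2-\alpha)}}$, and hence $\norm\varphi_{L^{2/\alpha}}\lesssim1$ by duality. Put $q=1/(2-2\alpha)\ge2$. The same inequality and H\"older's inequality give
\begin{align*}
\iint|k(s,t)\varphi(s)\varphi(t)|\dif s\,\dif t&\lesssim\norm{\varphi\sqrt w}_{L^{2/(2-\alpha)}}^2\le\norm\varphi_{L^{2/\alpha}}^2\norm w_{L^q}\\
&\lesssim\norm w^{2/q}\norm w_{L^\infty}^{1-2/q}\lesssim\ell^{3/2-2\alpha}=\ell^{1/2-\delta}.
\end{align*}

Step 5. The offsets $|n|\ge8$. The intervals $I_{j,n}$ and $I_{j,0}$ are at distance at least $|n|L_j/2$, so
\[
|k(s,t)|\lesssim|n|^{-\alpha_0}\sum_j|\lambda_j|L_j^{-1/2-\alpha_0}\one_{I_{j,n}}(s)\one_{I_{j,0}}(t),
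\]
and this bound holds term by term in $j$. Applying \eqref{wick} and \eqref{basic} to each term, we get
\[
\norm{\cQ(k)}_2\lesssim|n|^{-\alpha_0}\sum_j|\lambda_j|L_j^{-1/2-\alpha_0}L_j^{2-\alpha_0}=|n|^{-\alpha_0}\sum_j|\lambda_j|L_j^{1/2-\delta}\le|n|^{-\alpha_0}\omega(\Lambda).
\]

To prove \eqref{op}, define for every integer $m$
\[
f_{j,m}=L_j^{\alpha_0/2-1}\operatorname{sgn}(\varphi)\one_{I_{j,m}},\qquad c_{j,m}=L_j^{\alpha_0/2-1}\int_{I_{j,m}}|\varphi|=\innp{u,\Sigma^{1/2}f_{j,m}}.
\]
By \eqref{basic}, $|\innp{f_{i,m},\Sigma f_{j,m}}|\lesssim2^{-\alpha_0|i-j|/2}$. The Gram matrix of the vectors $(\Sigma^{1/2}f_{j,m})_j$ thus has bounded operator norm, and $\sum_jc_{j,m}^2\lesssim1$ uniformly in $m$. For $\delta\ge\frac12$, the Cauchy-Schwarz inequality gives
\[
\iint|k(s,t)\varphi(s)\varphi(t)|\dif s\,\dif t\lesssim|n|^{-\alpha_0}\sum_j|\lambda_j|L_j^{1/2-\delta}c_{j,n}c_{j,0}\lesssim|n|^{-\alpha_0}\ell^{1/2-\delta}.
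\]
This proves \eqref{HS} and \eqref{op} in all cases, and hence \eqref{offset}.
\end{proof}

\begin{lem}\label{logupper}
If $\delta\ge\frac12$, there is a Brownian motion $W$ such that $\norm{\cE_T(W)}_p\lesssim p^\gamma$ for all $T\ge8$ and $p\ge\log T$.
\end{lem}

\begin{proof}
Apply Proposition~\ref{drift} with \eqref{defM}. Realize $F$ as $\sigma\beta_1+\int_0^1b_s\dif s$, and put $G=\sigma\beta_1$. This coupling depends on $N$, but not on $T$ or $p$.

Fix $T<N$ and $p$, and let $\ell$ be the power of $2$ with $p^{1/\delta}\le\ell<2p^{1/\delta}$. For a multiple $x$ of $\ell$ in $(0,T]$, put $\psi_j=\Delta_j\one_{[0,x)}$. Then $\psi_j=0$ if $L_j<\ell$, and
\[
|\psi_j|\le\min(1,T/L_j)\one_{[x-2L_j,x+2L_j]}.
\]
Apply Lemma~\ref{key} once to the set of levels with $\ell\le L_j\le T$, which has at most $3p$ elements. Apply it also to each higher level separately, with $\chi_j=L_j\psi_j/T$. Since $p\ell^{-\delta}\le1$,
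\begin{align*}
\big\Vert\,\norm{M^*\one_{[0,x)}}\,\big\Vert_p&\lesssim\sqrt p\,\omega(T)+\sqrt\ell+\sum_{L_j>T}\frac T{L_j}\big(\sqrt p\,\omega(L_j)+\sqrt\ell\big)\\
&\lesssim\sqrt p\,\omega(T)+\sqrt\ell\lesssim\sqrt\ell.
\end{align*}
The last step uses $p\le\ell$ when $\delta>\frac12$. When $\delta=\frac12$ it uses $\omega(T)\lesssim\sqrt p$ and $p^2\le\ell$. Integrating \eqref{driftbound} over $s$ gives
\begin{equation}\label{grid}
\Big\Vert\sum_{n\le x}(F_n-G_n)\Big\Vert_p\lesssim\sqrt{p\ell}\lesssim p^\gamma.
\end{equation}

Extend $F$ and $G$ by zeros, and let $N\to\infty$ along a subsequence on which the law of $(F,G)$ converges in $\R^{\mathbb N}\times\R^{\mathbb N}$. Such a subsequence exists because both marginals converge. In the limit, $F$ has the law of $(S_n-S_{n-1})_{n\ge1}$ and $G$ is i.i.d.\ $\mathcal N(0,\sigma^2)$. By Fatou's lemma, \eqref{grid} holds for all $T,p,x$ as above. Using the conditional law of $G$ given $F$, and independent Brownian bridges between integers, we obtain a Brownian motion $W$ on an extension of the space of $Y$ with $\sigma(W_n-W_{n-1})=G_n$.

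Let $n\le T$ be a nonnegative integer and let $x$ be the largest multiple of $\ell$ not exceeding $n$. By \eqref{incr},
\[
\norm{S_n-S_x}_p+\norm{W_n-W_x}_p\lesssim\sqrt{p\ell}+p\ell^{(1-\delta)/2}\lesssim p^\gamma.
\]
Together with \eqref{grid} and \eqref{unit}, this bounds the $L^p$ norm of $\sup_{[n,n+1]}|S-\sigma W|$ by $Cp^\gamma$. Taking the maximum over $n$ costs a factor $(T+1)^{1/p}\lesssim1$.
\end{proof}

\begin{lem}\label{loglower}
If $\delta\ge\frac12$, every Brownian motion $W$ satisfies $\liminf_{T\to\infty}\cE_T(W)/(\log T)^\gamma\ge c$ a.s. If $\alpha>1$, then also, almost surely, $\sup_{0\le t\le T}Y_t^2\ge c\log T$ for all large $T$.
\end{lem}

\begin{proof}
By monotonicity it suffices to consider $T=4^m$. Put $p=\log T$. Take $L=1$ if $\alpha>1$, and $L=\lceil\epsilon p^{1/\delta}\rceil$ if $\alpha<1$, where $\epsilon>0$ will be small. For $0\le i<\sqrt T$ put $K_i=[i\sqrt T,i\sqrt T+L]$. By periodicity the eigenvalues of $\rho$ on $K_i$ do not depend on $i$, and
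\[
S(K_i)=\lambda_1(\xi_i^2-1)+\Xi_i,\qquad\Xi_i=\sum_{n\ge2}\lambda_n(\xi_{i,n}^2-1).
\]
Here $\xi_i=\lambda_1^{-1/2}\innp{Y,g_i}$, where $g_i$ is a normalized leading eigenfunction on $K_i$. For large $T$ we have $\lambda_1\ge cL^{(1-\delta)/2}$. If $\alpha<1$, this follows from \eqref{lower} by testing with a constant function. If $\alpha>1$, it follows from $\sigma>0$.

For $i\ne i'$, \eqref{upper} gives $|\E\xi_i\xi_{i'}|\lesssim LT^{-\alpha/2}$, which tends to zero. By Sudakov's minoration and Gaussian concentration, $\max_i\xi_i\ge c\sqrt p$ except with probability $e^{-c'p}$, for some $c'>0$. Since $\lambda_n\ge0$, Lemma 1 of Laurent and Massart 2000 gives
\[
P\Big(\Xi_i\le-2\Big(p\sum_{n\ge1}\lambda_n^2\Big)^{1/2}\Big)\le e^{-p}.
\]
Also $P(|W(K_i)|>2\sqrt{Lp})\le2e^{-2p}$. After a union bound over $i$, all these probabilities are summable in $m$. Almost surely, for all large $m$ there is thus an $i$ with
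\[
S(K_i)-\sigma|W(K_i)|\ge cL^{(1-\delta)/2}p-C\sqrt{Lp},
\]
where $c$ and $C$ do not depend on $\epsilon$. The left side is at most $2\cE_T(W)$.

If $\alpha>1$, the right side is $cp-C\sqrt p$. Since $S(K_i)\le\sup_{K_i}Y^2$, both assertions follow. If $\alpha<1$, the right side is $(c\epsilon^{(1-\delta)/2}-C\epsilon^{1/2}+o(1))p^\gamma$, and the coefficient is positive for small $\epsilon$.
\end{proof}

We turn to the case $\delta<\frac12$. For a dyadic interval $I\subset[0,N)$ with $|I|\ge2$, let $h_I$ be its Haar function, normalized in $L^2$. We list the interval $[0,N)$ twice, and let its second copy index the constant function $N^{-1/2}$. Then $(h_I)$ is an orthonormal basis of $V$. Each $h_I$ lies in the range of a single $\Delta_j$, so that $M^*h_I=\bar P_jAh_I$. Lemma~\ref{key}, applied to one level and $\chi_j=|I|^{1/2}h_I$, gives
\begin{equation}\label{single}
\big\Vert\,\norm{M^*h_I}\,\big\Vert_q\lesssim q|I|^{-\delta},\qquad q\ge2.
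\end{equation}
Every such $I$ either has the form $[0,2^j)$ or lies in one of the intervals $[2^k,2^{k+1})$. Since $r$ is nondecreasing, \eqref{test} is equivalent to
\begin{equation}\label{series}
\sum_{k\ge0}2^kr(2^k)^{-1/\nu}<\infty.
\end{equation}
We put $\kappa=\frac12-\delta$, so that $1/\nu=(1+2\delta)/\kappa$.

\begin{lem}\label{polyupper}
If $\delta<\frac12$ and \eqref{test} holds, there is a Brownian motion $W$ with $\cE_T(W)=O(r(T))$ a.s.
\end{lem}

\begin{proof}
Step 1. Splitting the drift. Realize $F=\sigma\beta_1+\int_0^1b_s\dif s$ as before, and put $b_I(s)=\innp{b_s,h_I}$. By \eqref{driftbound} and \eqref{single},
\[
\norm{b_I(s)}_q\le C_q(1-s)^{-1/2}|I|^{-\delta}.
\]
Given thresholds $t_I>0$, define
\[
u_s=\sum_Ib_I(s)\,\one_{\{|b_I(s)|>t_I|I|^{-1/2}(1-s)^{-3/4}\}}\,h_I,\qquad G=\sigma\beta_1+\int_0^1u_s\dif s.
\]
Then $|\innp{F-G,h_I}|\le4t_I|I|^{-1/2}$. For an integer $x<N$ we have $|\innp{\one_{[0,x)},h_I}|\le|I|^{1/2}\one_I(x)$. Hence
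\begin{equation}\label{sure}
\Big|\sum_{n\le x}(F_n-G_n)\Big|\le4\sum_{I\ni x}t_I\quad\text{a.s.}
\end{equation}
For every $q>2$, the inequality $y^2\one_{\{|y|>a\}}\le|y|^qa^{2-q}$ gives
\begin{equation}\label{cost}
d_I:=\E\int_0^1\innp{u_s,h_I}^2\dif s\le C_q|I|^{-2\delta}\Big(\frac{|I|^\kappa}{t_I}\Big)^{q-2},
\end{equation}
because $\int_0^1(1-s)^{q/4-3/2}\dif s<\infty$.

Step 2. Choice of the thresholds. For $I=[0,2^j)$, take $t_I=|I|^{-1/2}$. With $q=2+\delta$, \eqref{cost} gives $d_I\lesssim|I|^{-\delta}$. Both $t_I$ and $d_I$ are thus summable over these intervals.

For $I\subset[2^k,2^{k+1})$ put
\[
\Lambda_k=r(2^k)^{1/\kappa},\qquad z=|I|/\Lambda_k,\qquad t_I=r(2^k)\min(z,z^{-1})^{\kappa/2}.
\]
For $x\in[2^k,2^{k+1})$, the right side of \eqref{sure} is then at most $C(1+r(2^k))\lesssim r(x)$. The ratio $|I|^\kappa/t_I$ equals $z^{\kappa/2}$ if $z\le1$, and is at most $z$ if $z>1$. Use \eqref{cost} with $q=2+6/\kappa$ in the first case and with $q=3$ in the second. There are $2^k/|I|$ intervals of a given length in $[2^k,2^{k+1})$, and their total cost is at most
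\[
C2^k\Lambda_k^{-1-2\delta}z^{-1-2\delta}\min(z^3,z)=C2^kr(2^k)^{-1/\nu}\min(z^{2-2\delta},z^{-2\delta}).
\]
We sum over the dyadic lengths and then over $k$. By \eqref{series}, $\sum_Id_I\le C$. Theorem~\ref{cited}(b) now gives
\[
\mathrm{Ent}\big(\mathrm{Law}(G)\mid\mathcal N(0,\sigma^2I)\big)\le C,
\]
uniformly in $N$.

Step 3. The infinite horizon. Append to both $F$ and $G$ one independent sequence of i.i.d.\ $\mathcal N(0,\sigma^2)$ variables. By \eqref{sure}, the laws of $(F,G)$ are tight as $N\to\infty$. Take a subsequential limit. Then $F$ has the law of the increments of $S$, and almost surely
\[
\Big|\sum_{n\le x}(F_n-G_n)\Big|\le Cr(x)\qquad\text{for all integers }x\ge1.
\]
Relative entropy is lower semicontinuous, so the law of $G$ is absolutely continuous with respect to $\mathcal N(0,\sigma^2)^{\otimes\mathbb N}$. By Kolmogorov's zero-one law, the two laws agree on the tail $\sigma$-field. Theorem~\ref{cited}(c) provides an i.i.d.\ $\mathcal N(0,\sigma^2)$ sequence $G'$ with $G_n'=G_n$ for all large $n$, almost surely.

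Glue these couplings by conditional distributions, and construct $W$ from $G'$ as in Lemma~\ref{logupper}. The sums $\sum_{n\le x}(G_n-G_n')$ are eventually constant, so $S_x-\sigma W_x=O(r(x))$ along the integers. By \eqref{unit} and the Borel-Cantelli lemma, the oscillations between integers add $O(\log T)$. This is negligible, because \eqref{test} and monotonicity imply $r(T)\ge cT^\nu$.
\end{proof}

\begin{lem}\label{polylower}
If $\delta<\frac12$ and \eqref{test} fails, then $\limsup_{T\to\infty}\cE_T(W)/r(T)=\infty$ a.s.\ for every Brownian motion $W$.
\end{lem}

\begin{proof}
Replacing $r(T)$ by $\max(r(T),T^\nu)$ replaces each term of \eqref{series} by its minimum with $1$, which preserves divergence. We may thus assume that $r(T)\ge T^\nu$. It suffices to show that, for each $R\ge1$, the event
\[
\Omega_R=\{|S_t-\sigma W_t|\le R\,r(t)\text{ for all }t\ge1\}
\]
has probability zero.

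Step 1. Choice of the blocks. By \eqref{deficit} and \eqref{lower}, there is $c_1>0$ such that
\begin{equation}\label{gap}
L^{-1/2}\norm{S(K)}_2\le\sigma-c_1L^{-\delta}
\end{equation}
for all dyadic intervals $K$ of sufficiently large length $L$. Let $l_k$ be the least power of $2$ with $l_k^\kappa\ge8R\,r(2^{k+1})/c_1$, and put
\[
n_k=2^k/l_k,\qquad w_k=n_kl_k^{-2\delta}.
\]
Up to constants depending on $R$, $w_k$ equals $2^kr(2^{k+1})^{-1/\nu}$, so $\sum_kw_k=\infty$. Discard the indices with $w_k<k^{-2}$; the series still diverges. Since $l_k$ grows at least exponentially, $n_kl_k^{-\delta}=w_kl_k^\delta\to\infty$ along the remaining indices. After discarding finitely many more, $l_k$ and $n_k$ are integers, \eqref{gap} holds for $L=l_k$, and $n_kl_k^{-\delta}\ge4\sigma/c_1$.

Let $\mathcal K$ be a finite set of remaining indices with $w:=\sum_{k\in\mathcal K}w_k\ge1$, and take $N\ge2^{1+\max\mathcal K}$. Divide $[2^k,2^{k+1})$ into $n_k$ dyadic blocks of length $l_k$, and let $\Pi_k$ be the orthogonal projection of $V$ onto the span of their indicators. Put $\Pi=\sum_{k\in\mathcal K}\Pi_k$ and
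\[
\Psi(y)=\sum_{k\in\mathcal K}\sqrt{w_k}\,\norm{\Pi_ky},\qquad y\in V.
\]
The $\Pi_k$ are mutually orthogonal, so $\Psi$ is a $\sqrt w$-Lipschitz function of $\Pi y$. Let $F,G\in V$ be the vectors of unit increments of $S$ and $\sigma W$.

Step 2. The means. By \eqref{gap}, $\E\norm{\Pi_kF}\le\sigma\sqrt{n_k}-c_1\sqrt{w_k}$. The norm of a standard Gaussian vector has variance at most one, so
\[
\E\norm{\Pi_kG}\ge\sigma\sqrt{n_k-1}\ge\sigma\sqrt{n_k}-\frac\sigma{\sqrt{n_k}}\ge\sigma\sqrt{n_k}-\frac{c_1}4\sqrt{w_k}.
\]
Thus $\E\Psi(G)-\E\Psi(F)\ge\frac34c_1w$. On $\Omega_R$, however,
\[
\norm{\Pi_k(F-G)}\le2R\,r(2^{k+1})\sqrt{n_k/l_k}\le\frac{c_1}4\sqrt{w_k},
\]
and hence $|\Psi(F)-\Psi(G)|\le\frac14c_1w$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
P(\Omega_R)\lesssim w^{-2}\big(\Var\Psi(F)+\Var\Psi(G)\big).
\end{equation}

Step 3. The variances. The Gaussian Poincar\'e inequality gives $\Var\Psi(G)\le\sigma^2w$. Since $2\Gamma$ is the Malliavin matrix of $F$, it also gives
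\[
\Var\Psi(F)\le2w\,\E\norm{\Pi\Gamma\Pi}_{\mathrm{op}}\le2w\big(\sigma^2+\E\norm{\Pi A\Pi}_{\mathrm{HS}}\big),
\]
where op and HS denote the operator and Hilbert-Schmidt norms. The range of $\Pi$ is contained in the span of those $h_I$ for which $I$ strictly contains one of the blocks. Among these $I$, the ones inside $[2^k,2^{k+1})$ satisfy $\sum|I|^{-2\delta}\lesssim w_k$, and the ones of the form $[0,2^j)$ satisfy $\sum|I|^{-2\delta}\lesssim1$. By $A=M+M^*$ and \eqref{single}, summing over these $I$,
\[
\E\norm{\Pi A\Pi}_{\mathrm{HS}}^2\le4\E\norm{M^*\Pi}_{\mathrm{HS}}^2\le4\sum_I\E\norm{M^*h_I}^2\lesssim w.
\]
Now \eqref{cheb} gives $P(\Omega_R)\lesssim w^{-1/2}$. Since $w$ can be made arbitrarily large, $P(\Omega_R)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Inequality \eqref{KMT} follows from Lemma~\ref{logupper} and Markov's inequality with $p=\log T+x$. The lower bound in (i) is Lemma~\ref{loglower}. Part (ii) consists of Lemmas~\ref{polyupper} and~\ref{polylower}. Condition \eqref{lower} was used only in Lemmas~\ref{loglower} and~\ref{polylower}.
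\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Y$ be the stationary fractional Ornstein-Uhlenbeck process. By \eqref{deltaH}, the exponents $\gamma$ and $\nu$ of Theorems~\ref{main} and~\ref{general} coincide. For $H\le\frac58$, \eqref{KMT} and the Borel-Cantelli lemma along $T=2^m$ give $\limsup_T\cE_T(W)/(\log T)^\gamma\le C$ a.s. Since $\nu<\frac12$, for every $H<\frac34$ some $W$ satisfies $\cE_T(W)=o(\sqrt T)$ a.s. The law of the iterated logarithm for $W$ then gives $S_t=O(\sqrt{t\log\log t})$. By \eqref{fernique}, almost surely $Y_t^2\le C\log t$ for large $t$. Thus \eqref{linear} yields, almost surely,
\begin{equation}\label{aslinear}
\begin{split}
t(\hat\theta_t-\theta)&=-\mu^{-1}\big(\theta S_t+\tfrac12Y_t^2\big)+O(\log\log t),\\
2Ht(\tilde\theta_t-\theta)&=-\mu^{-1}\theta S_t+O(\log\log t).
\end{split}
\end{equation}
In particular $v=\theta\sigma/\mu$.

In part (ii) we may assume $r(T)\ge cT^\nu$, as in Lemmas~\ref{polyupper} and~\ref{polylower}. After replacing $W$ by $-W$, Theorem~\ref{general} and \eqref{aslinear} give all the upper bounds, and all the lower bounds for $\tilde\theta$. They also give the lower bounds for $\hat\theta$ when $H>\frac12$, because $Y_t^2=O(\log t)$ is then negligible.

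It remains to prove the lower bound for $\hat\theta$ when $H\le\frac12$. Put $\Theta_t=\theta S_t+\frac12Y_t^2$. Let $t_*$ maximize $Y^2$ on $[0,T]$, and put $m=Y_{t_*}^2$. By Lemma~\ref{loglower}, almost surely $m\ge c\log T$ for large $T$; in particular $t_*\to\infty$. If $Y_s^2\le m/2$ for some $s\in[t_*-1,t_*]$, then
\[
\Theta_{t_*}-\Theta_s\ge m/4-\theta\mu.
\]
Otherwise $\Theta_{t_*}-\Theta_{t_*-1}\ge\theta(m/2-\mu)$. In either case $\Theta$ oscillates by at least $c\log T$ on a unit interval in $[1,T]$. The oscillation of a Brownian motion over such intervals is almost surely $O(\sqrt{\log T})$. The assertion follows from \eqref{aslinear}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{BE}]
Take $W$ as in \eqref{KMT}. By \eqref{KMT}, \eqref{fernique} and the reflection principle, with probability at least $1-C/T$ we have
\[
\cE_T(W)\lesssim(\log T)^\gamma,\qquad\zeta+\sup_{0\le t\le T}Y_t^2\lesssim\log T,\qquad\sup_{0\le t\le T}|W_t|\lesssim\sqrt{T\log T}.
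\]
On this event, for large $T$, \eqref{linear} gives
\[
\sup_{\varepsilon T\le t\le T}\Big|\frac{\sqrt t(\hat\theta_t-\theta)}v+\frac{W_t}{\sqrt t}\Big|\le C_\varepsilon\frac{(\log T)^\gamma}{\sqrt T},
\]
and likewise for $2H(\tilde\theta_t-\theta)$. By scaling, $\sup_{\varepsilon T\le t\le T}|W_t|/\sqrt t$ has the law of $Z_*=\sup_{\varepsilon\le u\le1}|W_u|/\sqrt u$. This is the supremum of the absolute value of a continuous centered Gaussian process of unit variance. Hence
\[
\sup_zP(|Z_*-z|\le\eta)\le4\eta(1+\E Z_*)\qquad\text{for all }\eta>0
\]
(Chernozhukov, Chetverikov, and Kato 2014, Corollary 2.1). Taking $\eta=C_\varepsilon(\log T)^\gamma/\sqrt T$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ba} B\'artfai, P. 1966. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.} 1: 161--168.
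\bibitem{BLW} Berkes, I., W. Liu, and W. B. Wu. 2014. Koml\'os-Major-Tusn\'ady approximation under dependence. \emph{Ann. Probab.} 42: 794--817.
\bibitem{BK} Bonnerjee, S., and S. Karmakar. 2026. Strong approximations for dependent random fields. arXiv:2610.38202.
\bibitem{Ch} Chatterjee, S. 2012. A new approach to strong embeddings. \emph{Probab. Theory Related Fields} 152: 231--264.
\bibitem{CG} Chen, Y., and X. Gu. 2023. An improved Berry-Ess\'een bound of least squares estimation for fractional Ornstein-Uhlenbeck processes. \emph{Acta Math. Sci. Ser. A} 43.
\bibitem{CKL} Chen, Y., N. Kuang, and Y. Li. 2020. Berry-Ess\'een bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes. \emph{Stoch. Dyn.} 20: 2050023.
\bibitem{CL} Chen, Y., and Y. Li. 2021. Berry-Ess\'een bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes with the Hurst parameter $H\in(0,\frac12)$. \emph{Comm. Statist. Theory Methods} 50. arXiv:1810.02177.
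\bibitem{CKM} Cheridito, P., H. Kawaguchi, and M. Maejima. 2003. Fractional Ornstein-Uhlenbeck processes. \emph{Electron. J. Probab.} 8, no. 3.
\bibitem{CCK} Chernozhukov, V., D. Chetverikov, and K. Kato. 2014. Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42: 1787--1818.
\bibitem{Do} Douissi, S. 2026. Berry Esseen bounds for fractional Vasicek type processes: continuous and high-frequency regimes. arXiv:2611.23985.
\bibitem{ER} Erd\H os, P., and A. R\'enyi. 1970. On a new law of large numbers. \emph{J. Analyse Math.} 23: 103--111.
\bibitem{EC} Es-Sebaiy, K., and Y. Chen. 2026. New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.
\bibitem{GL} Ge, M., and Y. Liu. 2026. Time-uniform dependent central limit theory. arXiv:2610.29288.
\bibitem{Go} Goldstein, S. 1979. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46: 193--204.
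\bibitem{HN} Hu, Y., and D. Nualart. 2010. Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80: 1030--1038.
\bibitem{HNZ} Hu, Y., D. Nualart, and H. Zhou. 2019. Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. \emph{Stat. Inference Stoch. Process.} 22: 111--142.
\bibitem{Ka} Kakutani, S. 1948. On equivalence of infinite product measures. \emph{Ann. of Math.} 49: 214--224.
\bibitem{KL} Kleptsyna, M. L., and A. Le Breton. 2002. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5: 229--248.
\bibitem{KMT} Koml\'os, J., P. Major, and G. Tusn\'ady. 1975, 1976. An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32: 111--131; 34: 33--58.
\bibitem{LM} Laurent, B., and P. Massart. 2000. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28: 1302--1338.
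\bibitem{LNP} Ledoux, M., I. Nourdin, and G. Peccati. 2015. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25: 256--306.
\bibitem{Le} Lehec, J. 2013. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49: 885--899.
\bibitem{MR} Merlev\`ede, F., and E. Rio. 2015. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.} 20, no. 14.
\bibitem{NP} Nourdin, I., and G. Peccati. 2012. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem{Sh} \emph{Sharp dependence conditions for Koml\'os-Major-Tusn\'ady approximation of stationary processes}. 2026. Preprint, arXiv:2612.25775.
\bibitem{Tr} Trevisan, D. 2016. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.} 21, no. 22.
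\end{thebibliography}
\end{document}
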